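# Optimal Multicalibration for Unobserved Groups via Proxy Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk predictors should be calibrated on the subpopulations they serve, yet membership in those subpopulations is often never recorded. Earlier work shows that this is achievable when the hidden groups are the components of a mixture model of finite pseudodimension. It leaves open which models allow it, and at what rate. We answer both questions for arbitrary models, with no parametric, separation or identifiability assumption. Calibration on a hidden group is possible *without* membership labels if and only if membership could be learned *with* them. The minimax error is determined, up to logarithmic factors, by a quantity that does not involve the outcomes: the trade-off between the length of a list of candidate proxies and the error of its best member. For fractional memberships, the matching lower bound also requires calibration on one observed group. As applications, we find the optimal rate for two Gaussian clusters, which improves on both previously known methods, and the optimal exchange rate between outcome labels and membership labels.

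## 1 Introduction

Predicted probabilities guide decisions in medicine, lending and hiring. A predictor that is calibrated on the whole population can still overstate or understate the risk of a subpopulation. Multicalibration [HKRR18] addresses this by requiring calibration on every group in a given collection.

Often the relevant groups are not given. A disease subtype may be latent, and a demographic attribute may be unavailable. The learner then has only a model of how membership relates to the features, and perhaps a small survey in which membership was recorded.

Dai, Haghtalab and Zhao [DHZ24] showed that the learner need not identify the groups in this situation. If the groups are the components of a mixture whose likelihood ratios have finite pseudodimension, the learner can calibrate on a cover of all possible clusterings. This gives a sufficient condition and an upper bound. It does not say whether the condition is needed, or how much is gained when the data partly reveal the groups. *For which models can a predictor be calibrated on a group that is never observed, and what is the optimal error?*

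We show that both answers are governed by lists of proxies. Short lists that contain a good proxy can be turned into a calibrated predictor. Conversely, any learner that calibrates on the hidden group, however it works, can be turned into a procedure that produces such lists. The two conversions lose only logarithmic factors.

### 1.1 Related Work

**Unobserved groups.** Dai et al. [DHZ24] study online prediction on i.i.d. data. They assign each individual either to the most likely cluster or fractionally to all clusters, and obtain error $\tilde O(\sqrt T)$ with a constant that depends on the pseudodimension. Diana et al. [Dia+22] learn proxies from demographic data for downstream use. Bharti et al. [BCYS25] bound the violation on a true group by the violation on a given proxy plus $\min(\mathsf{err},\sqrt{\mathsf{MSE}\cdot\mathsf{err}})$. Here $\mathsf{err}$ is the error of the proxy and $\mathsf{MSE}$ that of the predictor. The last step of our upper bound uses the first half of this inequality.

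**Sample complexity.** For a known finite collection $\mathcal G$ that is not too small, multicalibration takes $\tilde\Theta(\varepsilon^{-2}\log|\mathcal G|+\varepsilon^{-3})$ samples in the worst case [CLNR26, LNR26]. Hu, Peale and Reingold [HPR22] and Hu and Peale [HP23] give characterizations for individual classes, up to polynomial factors in $1/\varepsilon$. In their settings the feature distribution is either known or unrestricted. In a latent-variable model it is unknown and informative about the groups.

**Techniques.** Building a cover by running a learner on all labelings of an unlabeled sample goes back to Benedek and Itai [BI91]. Hopkins et al. [HKLM22] extended it to families of distributions, and one direction of Corollary 6.1 is their argument. Enumeration costs $n$ bits at every accuracy, which is too much for optimal rates, so our lower bound refines a proxy gradually. That calibration on a function controls the squared distance to it is familiar from [Glo+23]. Our upper bound combines chaining [Dud67] with defensive forecasting [VTS05] and the two-point forecast rule of [Fos99, Gup+22].

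### 1.2 Our Contributions

1. We define the *proxy complexity* of a model and prove that it lower-bounds the minimax calibration error on hidden groups (Theorem 4.2).
2. We give a learner that attains it, up to logarithmic factors, for every model (Theorem 5.1).
3. We deduce a necessary and sufficient condition for calibration on hidden groups, and optimal rates for two concrete models (Section 6).

The results concern sample size. The learner is not computationally efficient in general.

**Organization.** Sections 2 and 3 give the setting and definitions. Sections 4 and 5 state the lower and upper bounds, and Section 6 applies them. Appendix A treats online prediction, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** We write $[t]_\tau$ for $t$ clipped to $[-\tau,\tau]$, and $[t]_0^1$ for $t$ clipped to $[0,1]$. The divergence between two Bernoulli laws is $\mathrm{kl}$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of logarithms of the sample sizes. All functions and procedures are assumed measurable.

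**Problem Setting.** A *population* is a pair $(p,g)$. Here $p$ is a distribution on a feature space $\mathcal X$, and $g(x)=\mathbb P[Z=1\mid X=x]$ is the probability of belonging to the hidden group. A *model* $\mathcal P$ is any nonempty set of populations. It is *hard* if every $g$ takes values in $\{0,1\}$.

For a mixture $p=\sum_j w_jp_j$, the two formulations of [DHZ24] take $g=w_jp_j/p$, or $g$ equal to the indicator that component $j$ is the most likely one.

The outcome $Y\in\{0,1\}$ has an arbitrary regression function $\eta(x)=\mathbb P[Y=1\mid X=x]$. The learner knows $\mathcal P$ but not $(p,g,\eta)$. It receives $n\ge4$ draws of $(X,Y)$. It may also receive *side data* of size $s=(u,m)$, consisting of $u$ draws of $X$ and $m$ draws of $(X,Z)$. All draws are independent. The case $s=0$ is that of a group which is never observed.

## 3 Calibration Error and Proxy Complexity

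A predictor $f$ assigns to each $x$ a distribution on $[0,1]$, and $f(X)$ denotes a draw from it.

**Definition 3.1 (Calibration error).** For $h:\mathcal X\to[0,1]$, let

$$\mathsf{CE}(f,h)=\sup_{\text{intervals }I}\Big|\mathbb E\big[h(X)\,\mathbf 1\{f(X)\in I\}\,(Y-f(X))\big]\Big| .$$

Define $\mathsf{ECE}(f,h)$ in the same way, with the indicators replaced by all functions of $f(X)$ with values in $[-1,1]$.

The first quantity is the group version of the cutoff calibration error [Ros+25]. It bounds the population form of the bucketed error of [DHZ24] for all bucket widths at once. The second is the usual $\ell_1$ multicalibration error, and $\mathsf{CE}\le\mathsf{ECE}$.

We ask for calibration on the whole population and on the hidden group. The violation and its minimax value are

$$V(f)=\max\{\mathsf{CE}(f,1),\mathsf{CE}(f,g)\},\qquad R_n(s)=\inf_{\text{learners}}\ \sup_{(p,g)\in\mathcal P,\ \eta}\mathbb E\,V(f).$$

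In most applications some other groups are observed. To cover this, give the learner one arbitrary function $g_0:\mathcal X\to[0,1]$ and set $V^+(f)=\max\{V(f),\mathsf{CE}(f,g_0)\}$. Let $R_n^+(s)$ be the minimax value of $V^+$, with the supremum also over $g_0$. Then $R_n(s)\le R_n^+(s)$.

A *proxy* is a function $a:\mathcal X\to[0,1]$. We measure its error at scale $\tau>0$ by the Huber loss:

$$\mathsf{err}_\tau(a)=\mathbb E\,H_\tau\big(g(X)-a(X)\big),\qquad H_\tau(t)=\begin{cases}t^2/(2\tau),&|t|\le\tau,\\ |t|-\tau/2,&|t|>\tau.\end{cases}$$

For an integer $b\ge0$, consider randomized procedures that map side data of size $s$ to a list of at most $2^b$ proxies. Say that a procedure *achieves* $e$ if, for every $(p,g)\in\mathcal P$, with probability at least $1/2$ its list contains a proxy with $\mathsf{err}_\tau\le e$. Let $e_\tau(b;s)$ be the infimum of the achievable values.

**Definition 3.2 (Proxy complexity).** Let $r=\lceil\frac12\log_2n\rceil$ and $\tau_i=2^{r-i}$ for $0\le i\le2r$. Set

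$$\Phi_n(\tau;s)=\inf_{b\ge0}\Big\{e_\tau(b;s)+\frac{\tau b}{n}\Big\},\qquad \kappa_n(s)=\max_{0\le i\le2r}\Phi_n(\tau_i;s).$$

Let $\kappa_n^\circ(s)$ be the same maximum restricted to the coarse scales $\tau_i\ge2$.

No outcome or predictor appears in this definition. For hard models the coarse scales are enough.

**Lemma 3.3.** For every model, $\kappa_n^\circ\le\kappa_n\le3\sqrt{\kappa_n^\circ}$. For a hard model, $\kappa_n\le16\,\kappa_n^\circ$.

## 4 Lower Bounds on Worst-Case Violations

We first show that a calibrated predictor for suitably chosen outcomes improves any proxy. Given a proxy $a$ and a scale $\tau$, we define an outcome law $\eta$, a guess $\eta^\circ$ of that law, and an update $a^+$ computed from a predictor $f$. Below, $\mathbb E_f$ averages over the randomness of $f(x)$.

For $\tau\ge2$,

$$\eta=\tfrac12+\frac{g-\frac12}{\tau},\qquad \eta^\circ=\tfrac12+\frac{a-\frac12}{\tau},\qquad a^+=\mathbb E_f\big[\tfrac12+\tau(f-\tfrac12)\big]_0^1. \tag{1}$$

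For $\tau\le1$,

$$\eta=\tfrac12+\frac{[g-a]_\tau}{2\tau},\qquad \eta^\circ=\tfrac12,\qquad a^+=\big[a+\tau\,\mathbb E_f(2f-1)\big]_0^1. \tag{2}$$

Of these three, only $\eta$ requires knowledge of $g$.

**Lemma 4.1.** In both cases, $\mathbb E\,\mathrm{kl}(\eta(X),\eta^\circ(X))\le22\,\mathsf{err}_{2\tau}(a)/\tau$. Moreover, with violations measured under $\eta$ and with $g_0=a$, every predictor $f$ satisfies

$$\mathsf{err}_\tau(a^+)\le\begin{cases}V(f),&\tau\ge2,\\ \mathsf{err}_{2\tau}(a)+5V^+(f),&\tau\le1.\end{cases}$$

So a good proxy at scale $2\tau$ makes the outcomes at scale $\tau$ cheap to guess, and those outcomes yield a good proxy at scale $\tau$. Algorithm 1 repeats this step using guessed outcomes only.

> **Algorithm 1: Proxy extraction**
>
> **Input:** a learner, an index $i$, and $2r$ independent blocks. Each block holds $n$ unlabeled points and side data of size $s$.
>
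> 1. Set $a_0\equiv\frac12$.
> 2. For $j=1,\dots,i$, with $a=a_{j-1}$ and $\tau=\tau_j$:
>    - Label the $n$ points of block $j$ independently according to $\eta^\circ$.
>    - Run the learner on this block, with $g_0=a$ if it takes an observed group.
>    - Set $a_j=a^+$.
> 3. Return $a_i$.

A single run rarely succeeds. We bound how rarely, and repeat the algorithm on the same blocks to form a list.

**Theorem 4.2.** Fix any model, let $s=(u,m)$, and put $s'=2r\cdot(u+n,\ m)$. Then

$$R_n(s)\ge c\Big(\kappa_n^\circ(s')+\frac1{\sqrt n}\Big),\qquad R_n^+(s)\ge c\Big(\frac{\kappa_n(s')}{\log n}+\frac1{\sqrt n}\Big).$$

In particular, $R_n(s)\ge c\,(\kappa_n(s')+n^{-1/2})$ for every hard model.

The proofs are in Appendices B.2 and B.3. Since $\mathsf{CE}\le\mathsf{ECE}$, these bounds also hold for $\mathsf{ECE}$.

## 5 Attaining the Optimal Violation

Calibrating on a single list is wasteful. A short list is inaccurate, and a long list has a large estimation error. Algorithm 2 instead calibrates on differences between proxies at neighboring scales.

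Let $\Gamma=\{0,1/n,\dots,1\}$, and let $\Sigma$ be a finite set of functions $\Gamma\to[-1,1]$ that is closed under negation. For each $i$, fix $b_i$ and a list procedure achieving some $e_i$ at scale $\tau_i$, such that

$$e_i+\tau_ib_i/n\le\bar\kappa:=\kappa_n(s)+1/n. \tag{3}$$

> **Algorithm 2: Chained proxy calibration**
>
> **Input:** $n$ outcome samples, an observed group $g_0$, and $L$ independent copies of side data of size $s$.
>
> 1. Let $\mathcal L_i$ be the union of the $L$ lists at scale $\tau_i$, and let $\mathcal L_{-1}=\emptyset$. Set
> $$\mathcal H_i=\{1,g_0\}\cup\mathcal L_i\cup\{a-a':a\in\mathcal L_i,\ a'\in\mathcal L_{i-1}\}.$$
> 2. For each $i$, $h\in\mathcal H_i$ and $\sigma\in\Sigma$, create a test $A(x,v)=\sigma(v)\,[h(x)]_{\tau_i}/(2\tau_i)$. Give it weight $\pi_A=1/\big((2r+1)|\mathcal H_i||\Sigma|\big)$ and wealth $W_0^A=1$.
> 3. For $t=1,\dots,n$, put $B(x,v)=\sum_A\pi_AW_{t-1}^AA(x,v)$ and define $f_t(x)$ as follows.
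>    - If $B(x,0)\le0$, predict $0$. Otherwise, if $B(x,1)\ge0$, predict $1$.
>    - Otherwise, find adjacent $v<v'$ in $\Gamma$ with $B(x,v)>0\ge B(x,v')$. Randomize between them so that $B$ has mean zero.
>
>    Draw $v_t$ from $f_t(X_t)$ and set $W_t^A=W_{t-1}^A\big(1+A(X_t,v_t)(Y_t-v_t)\big)$.
> 4. Return the uniform mixture $f$ of $f_1,\dots,f_n$.

**Theorem 5.1.** Fix any model, let $\delta\in(0,\frac12)$, and let $L=\lceil\log_2((4r+2)/\delta)\rceil$. Run Algorithm 2 with $\Sigma$ equal to the signed indicators of intervals. For every $(p,g)\in\mathcal P$, $\eta$ and $g_0$, with probability at least $1-\delta$,

$$V^+(f)\le C\Big(\kappa_n(s)\log n+\sqrt{\frac{\log(n/\delta)}n}\Big).$$

With another choice of $\Sigma$ and a final rounding, the same bound plus $Cn^{-1/3}$ holds for $\mathsf{ECE}$ on $1$, $g$ and $g_0$.

The proof is in Appendix B.4. The algorithm does not depend on $g$, so replacing $\delta$ by $\delta/k$ covers any $k$ hidden groups at once, overlapping or not. By the lower bound of [CLNR26], the exponent of the extra term for $\mathsf{ECE}$ cannot be improved in general.

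To compare the two theorems without side data, take $\delta=1/n$ and use half of the sample as unlabeled data. This gives

$$R_n^+(0)\ge c\Big(\frac{\kappa_n(2rn,0)}{\log n}+\frac1{\sqrt n}\Big),\qquad R_{2n}^+(0)\le C\Big(\kappa_n(\lfloor n/L\rfloor,0)\log n+\sqrt{\frac{\log n}n}\Big).$$

Both $r$ and $L$ are $O(\log n)$. Thus **$R_n^+$ equals $\kappa_n+n^{-1/2}$ for every model**, up to logarithmic factors in the error and in the sample size. The same holds for $R_n$ in every hard model. For fractional memberships with no observed group, the bounds determine $R_n$ only up to a square, by Lemma 3.3.

## 6 Results for Specific Models

The proofs for this section are in Appendices B.5 and B.6.

### 6.1 Models That Allow Calibration

Say that *membership is learnable* if, for every $e>0$, some algorithm maps a finite number $M$ of draws of $(X,Z)$ to a proxy $a$ with $\mathbb E(a(X)-g(X))^2\le e$, for all $(p,g)\in\mathcal P$. The expectation includes the sample.

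**Corollary 6.1.** For every model, the following are equivalent.

1. $R_n(0)\to0$.
2. Membership is learnable.
3. Some learner with no side data has expected $\mathsf{ECE}$ on $1$, $g$ and $g_0$ tending to zero, uniformly over $(p,g)$, $\eta$ and $g_0$.

These conditions hold for the fractional memberships of $k$-component mixtures over any family of densities that is learnable in total variation.

Finite pseudodimension is therefore not necessary. Densities on $[0,1]$ with a bounded Lipschitz constant are learnable by histograms, although their ratios have infinite pseudodimension.

### 6.2 Two Gaussian Clusters

Let $p=\frac12N(\Delta\theta,I_d)+\frac12N(-\Delta\theta,I_d)$, where $\Delta\in(0,1]$ is known and $\theta$ is an unknown unit vector. The group is the most likely cluster, $g(x)=\mathbf 1\{\theta\cdot x>0\}$.

**Corollary 6.2.** For $n\ge d$,

$$R_n(0)=\tilde\Theta\Big(\frac1{\sqrt n}+\min\Big\{\sqrt{\frac dn},\ \frac1\Delta\Big(\frac dn\Big)^{3/4}\Big\}\Big).$$

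In the online setting, Theorem A.1 gives cumulative error

$$\tilde O\big(\sqrt T+\min\{\sqrt{dT},\ d^{3/4}T^{1/4}/\Delta\}\big).$$

The two methods of [DHZ24] give $\tilde O(d^{1/3}T^{2/3}\Delta^{-4/3})$ by clustering first and $\tilde O(\sqrt{dT})$ by covering. For fixed $\Delta$, our leading term does not depend on the dimension.

### 6.3 The Value of Membership Labels

Let $p$ be arbitrary, and let $g$ belong to a known class of VC dimension $d\ge1$.

**Corollary 6.3.** With $n\ge d$ outcome labels and $m\ge1$ membership labels,

$$R_n(0,m)=\tilde\Theta\Big(\frac1{\sqrt n}+\min\Big\{\sqrt{\frac dn},\ \frac d{\sqrt{mn}},\ \frac dm\Big\}\Big).$$

A survey with fewer than $d$ responses does not improve the rate. For $d\le m\le n$, the cost of not knowing the group depends on the two sample sizes only through their product.

## 7 Conclusion

Calibration on a hidden group and the construction of short proxy lists are the same statistical problem, up to logarithmic factors. This identifies the models in which hidden groups can be protected, and it reduces the computation of optimal rates to covering and packing arguments.

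We have not removed the logarithmic factors. We also do not determine the exact rate in three cases: fractional memberships with no observed group, $\mathsf{ECE}$ below $n^{-1/3}$, and a single fixed bucket width.

## Impact Statement

The guarantees depend on the model being correct. For fractional memberships, they describe actual members only when $Y$ and $Z$ are independent given $X$, as assumed in [DHZ24]. Lemma 4.1 also shows that a predictor calibrated on a hidden group can reveal that group when outcomes track membership. Omitting a sensitive attribute from the data should not be taken as a privacy guarantee.

## A Additional Theoretical Results

In the online setting, i.i.d. pairs $(X_t,Y_t)$ arrive one at a time. The forecaster announces $v_t$ after seeing $X_t$ and before seeing $Y_t$. For an interval $I$, let

$$E_T(I)=\max_{h\in\{1,g\}}\Big|\sum_{t\le T}h(X_t)\,\mathbf 1\{v_t\in I\}\,(Y_t-v_t)\Big|.$$

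**Theorem A.1.** Fix any model.

(a) There is a forecaster such that, with probability at least $1-\delta$,

$$\sup_IE_T(I)\le C\sqrt{T\log(T/\delta)}+C\log T\sum_{n\in\{4,8,16,\dots\},\ n\le T}n\,\kappa_n(\lfloor n/L\rfloor,0),$$

where $L=O(\log(T/\delta))$.

(b) Membership is learnable if and only if the following holds. For every partition of $[0,1]$ into $K$ equal buckets, some forecaster has $\mathbb E\,E_T(I)=o(T)$ on every bucket $I$, uniformly over $(p,g)$ and $\eta$.

The proof is in Appendix B.7.

## B Proofs

The function $H_\tau$ is even, convex, 1-Lipschitz and nondecreasing in $|t|$. With $q=[t]_\tau$, it satisfies

$$H_\tau(t)=\frac{q^2}{2\tau}+|t-q|,\qquad |t|-\frac\tau2\le H_\tau(t)\le\min\Big\{|t|,\frac{t^2}{2\tau}\Big\}. \tag{4}$$

Since $\tau H_\tau(t)$ is nondecreasing in $\tau$, we have $H_\tau\le2H_{2\tau}$. Hence $H_\tau(2t)=2H_{\tau/2}(t)\le4H_\tau(t)$, and convexity gives

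$$H_\tau(t+t')\le2H_\tau(t)+4H_{2\tau}(t'). \tag{5}$$

### B.1 Proof of Lemma 3.3

Fix $\tau\le1$ and reuse the lists from scale $2$. Note that $\mathbb E(g-a)^2=4\,\mathsf{err}_2(a)$.

By (4) and Cauchy–Schwarz, $\mathsf{err}_\tau(a)\le2\sqrt{\mathsf{err}_2(a)}$. So $\Phi_n(\tau)\le2\sqrt{\Phi_n(2)}+\Phi_n(2)$. The constant proxy $\frac12$ shows that $\kappa_n^\circ\le1$, and the first claim follows.

If $g$ is binary, round $a$ to $\bar a\in\{0,1\}$. Then

$$\mathsf{err}_\tau(\bar a)\le\mathbb P[\bar a\ne g]\le4\,\mathbb E(g-a)^2=16\,\mathsf{err}_2(a),$$

so $\Phi_n(\tau)\le16\,\Phi_n(2)$. ∎

### B.2 Proof of Lemma 4.1

If $\psi:[0,1]\to[0,1]$ is nondecreasing, then $\psi(v)=\int_0^1\mathbf 1\{\psi(v)>z\}\,dz$ is an average of interval indicators. Therefore

$$\big|\mathbb E[\psi(f)(\eta-f)]\big|\le\mathsf{CE}(f,1). \tag{6}$$

We also use $\mathrm{kl}(\alpha,\beta)\le(\alpha-\beta)^2/(\beta(1-\beta))$. Write $h=g-a$.

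*Step 1: The case $\tau\ge2$.* Here $\eta^\circ\in[\frac14,\frac34]$, so

$$\mathrm{kl}(\eta,\eta^\circ)\le\frac{16h^2}{3\tau^2}=\frac{64}{3\tau}H_{2\tau}(h).$$

Let $w=\frac12+\tau(f-\frac12)$ and $\psi(f)=[w]_0^1$. Then $\eta-f=(g-w)/\tau$. Since $g\in[0,1]$, we have $(g-\psi(f))(g-w)\ge(g-\psi(f))^2$. Jensen's inequality and (6) give

$$\mathsf{err}_\tau(a^+)\le\frac{\mathbb E(g-\psi(f))^2}{2\tau}\le\frac12\,\mathbb E\big[(g-\psi(f))(\eta-f)\big]\le V(f).$$

*Step 2: The case $\tau\le1$.* Let $q=[h]_\tau$. Since $H_{2\tau}(h)\ge H_{2\tau}(q)=q^2/(4\tau)$,

$$\mathrm{kl}(\eta,\tfrac12)\le q^2/\tau^2\le4H_{2\tau}(h)/\tau.$$

Let $U=\tau(2f-1)\in[-\tau,\tau]$, so that $\eta-f=(q-U)/(2\tau)$. If $h\ne q$, then $q=\pm\tau$ has the sign of $h-q$. Hence $(h-q)(q-U)\ge0$ everywhere, and

$$\frac{\mathbb E(q-U)^2}{2\tau}\le\mathbb E\big[(g-a-U)(\eta-f)\big]\le\mathsf{CE}(f,g)+\mathsf{CE}(f,a)+3\tau\,\mathsf{CE}(f,1)\le5V^+(f).$$

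The middle inequality uses (6) with $\psi(v)=v$.

By (4), $|h-q|=(|h|-\tau)_+\le H_{2\tau}(h)$. The Lipschitz property then gives

$$H_\tau(h-U)\le|h-q|+H_\tau(q-U)\le H_{2\tau}(h)+\frac{(q-U)^2}{2\tau}.$$

Take expectations. Replacing $U$ by $\mathbb E_fU$ cannot increase the left side, by convexity. Clipping the resulting proxy to $[0,1]$ only moves it closer to $g$. ∎

### B.3 Proof of Theorem 4.2

*Step 1: The term $n^{-1/2}$.* Fix a population and take $\eta\equiv\frac12\pm\frac1{8\sqrt n}$. The two data laws have divergence at most $\frac13$, so their total variation distance is at most $\frac12$. Since $V(f)\ge|\eta-\mathbb Ef(X)|$, Le Cam's two-point bound gives $R_n(s)\ge c/\sqrt n$.

*Step 2: An informed run.* Let $R$ be $R_n(s)$ for the first claim and $R_n^+(s)$ for the second. For the first claim we use only indices with $\tau_i\ge2$. Put $\varepsilon=\max\{2R,n^{-1/2}\}$, so that $\varepsilon\le CR$ by Step 1. Fix a learner whose worst-case expected violation is at most $\varepsilon$, and fix $(p,g)\in\mathcal P$.

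Side data $S$ of size $s'$ supplies the blocks of Algorithm 1. Call that algorithm the *blind run*. The *informed run* is identical except that it draws labels from $\eta$ in place of $\eta^\circ$.

In the informed run, $a_{j-1}$ is independent of block $j$. Given the earlier rounds, the learner therefore sees a valid sample from a fixed outcome law, and its expected violation is at most $\varepsilon$. Also $\mathsf{err}_{\tau_0}(a_0)\le1/(8\tau_0)\le\varepsilon$. There are $r+1$ scales with $\tau_i\le1$, so Lemma 4.1 gives

$$\mathbb E\,\mathsf{err}_{\tau_i}(a_i)\le\varepsilon_i:=\begin{cases}\varepsilon,&\tau_i\ge2,\\(5r+6)\,\varepsilon,&\tau_i\le1.\end{cases} \tag{7}$$

*Step 3: Comparing the runs.* Fix $i$. Given $S$, let $P_S$ and $Q_S$ be the laws, in the informed and blind runs, of the labels and the learner's random seeds in rounds $1,\dots,i$. The proxy $a_i$ is the same function of these variables in both runs.

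The chain rule, the independence of $a_{j-1}$ from block $j$, Lemma 4.1 and (7) give

$$\mathbb E_S\,\mathrm{KL}(P_S\|Q_S)\le\sum_{j=1}^i\frac{22\,n\,\varepsilon_{j-1}}{\tau_j}\le\frac{44\,n\,\varepsilon_i}{\tau_i}.$$

*Step 4: Forming the list.* By Markov's inequality, with probability at least $\frac34$ over $S$, both

$$\mathrm{KL}(P_S\|Q_S)\le352\,n\varepsilon_i/\tau_i\qquad\text{and}\qquad\mathbb E_{P_S}\mathsf{err}_{\tau_i}(a_i)\le8\varepsilon_i.$$

For such $S$, the event $G=\{\mathsf{err}_{\tau_i}(a_i)\le16\varepsilon_i\}$ has $P_S(G)\ge\frac12$. Data processing gives $\mathrm{KL}(P_S\|Q_S)\ge P_S(G)\log(1/Q_S(G))-\log2$. Hence

$$Q_S(G)\ge\tfrac14\exp(-704\,n\varepsilon_i/\tau_i).$$

Let $b=3+\lceil1016\,n\varepsilon_i/\tau_i\rceil$, and list the outputs of $2^b$ independent blind runs on $S$. This procedure does not use $(p,g)$. Since $2^bQ_S(G)\ge2$, the list contains a proxy of error at most $16\varepsilon_i$ with probability at least $\frac34(1-e^{-2})>\frac12$.

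Finally, $\tau_i\le2\sqrt n$ and $\varepsilon_i\ge n^{-1/2}$, so

$$\Phi_n(\tau_i;s')\le16\varepsilon_i+1016\varepsilon_i+4\tau_i/n\le1040\,\varepsilon_i.$$

Maximizing over $i$ proves both claims. The statement for hard models follows from Lemma 3.3. ∎

### B.4 Proof of Theorem 5.1

Let $\ell=\log(n|\Sigma|/\delta)$. We show that, with probability at least $1-\delta$,

$$\mathbb E[\sigma(f)\,h\,(Y-f)]\le C\big(\kappa_n(s)\log n+\sqrt{\ell/n}\big)\quad\text{for all }\sigma\in\Sigma,\ h\in\{1,g,g_0\}. \tag{8}$$

We may assume $\ell\le n$, since otherwise (8) is trivial.

*Step 1: The wealth stays bounded.* Condition on the lists. Let $W_t=\sum_A\pi_AW_t^A$. Then $W_t-W_{t-1}=B(X_t,v_t)(Y_t-v_t)$ and $|B|\le W_{t-1}$.

When the rule predicts $0$ or $1$ deterministically under its first two cases, this increment is nonpositive. Otherwise $B$ has mean zero, so for either value of $Y_t$ the mean increment equals that of $B(X_t,v_t)(v'-v_t)$. This is at most $W_{t-1}/n$.

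Hence $(1+1/n)^{-t}W_t$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/6$,

$$\log W_t^A\le\Lambda_A:=\log\frac{18}{\delta\pi_A}\qquad\text{for all }A\text{ and all }t\le n. \tag{9}$$

*Step 2: Each test is passed.* Write $A(x,v)=\sigma(v)w(x)$ with $|w|\le\frac12$. Let $\xi_t=A(X_t,v_t)(Y_t-v_t)$, and let $\mathbb E_t$ denote expectation given the rounds before $t$.

For $|\xi|\le\frac12$ we have $1/(1+\xi)\le1-\xi+2\xi^2$, and $\mathbb E_t\xi_t^2\le\mathbb Ew^2$. Therefore

$$\mathbb E\Big[\exp\Big(\sum_{t\le n}\mathbb E_t\xi_t-2n\,\mathbb Ew^2\Big)\Big/W_n^A\Big]\le1.$$

Apply Markov's inequality at level $\delta\pi_A/6$, take a union bound, and use (9). With probability at least $1-\delta/3$, every test satisfies

$$\mathbb E[\sigma(f)\,w\,(Y-f)]=\frac1n\sum_{t\le n}\mathbb E_t\xi_t\le2\,\mathbb Ew^2+\frac{2\Lambda_A}n. \tag{10}$$

With $b_{-1}=0$, we have $|\mathcal H_i|\le4L^22^{b_i+b_{i-1}}$. So a test at scale $i$ has $\Lambda_A\le b_i+b_{i-1}+C\ell$. Multiply (10) by $2\tau_i$ and use (3). For every $h\in\mathcal H_i$, with $q=[h]_{\tau_i}$,

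$$\mathbb E[\sigma(f)\,q\,(Y-f)]\le\frac{\mathbb Eq^2}{\tau_i}+8\bar\kappa+\frac{C\tau_i\ell}n. \tag{11}$$

*Step 3: Chaining.* With probability at least $1-(2r+1)2^{-L}\ge1-\delta/2$, each $\mathcal L_i$ contains a proxy $a_i$ with $\mathsf{err}_{\tau_i}(a_i)\le\bar\kappa$.

Choose $j$ with $\tau_j\le\sqrt{n/\ell}<2\tau_j$. Then $\tau_j\ge1$, so (11) at scale $j$ already gives (8) for $h=1$ and $h=g_0$.

For the hidden group, set $h_j=a_j$ and $h_i=a_i-a_{i-1}$ for $i>j$. By (4) and (5),

$$\mathbb EH_{\tau_j}(h_j)\le\sqrt{\ell/n},\qquad\mathbb EH_{\tau_i}(h_i)\le6\bar\kappa\quad(i>j),\qquad\mathbb E|g-a_{2r}|\le\bar\kappa+n^{-1/2}.$$

Let $q_i=[h_i]_{\tau_i}$ and $\rho=g-\sum_{i\ge j}q_i$. Passing from the proxy $\sum_iq_i$ to $g$ changes the left side of (8) by at most

$$\mathbb E|\rho|\le\mathbb E|g-a_{2r}|+\sum_{i\ge j}\mathbb E|h_i-q_i|.$$

Sum (11) over $i\ge j$ and use $q_i^2/\tau_i+|h_i-q_i|\le2H_{\tau_i}(h_i)$. This gives

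$$\mathbb E[\sigma(f)\,g\,(Y-f)]\le\bar\kappa+n^{-1/2}+\sum_{i\ge j}\Big(2\,\mathbb EH_{\tau_i}(h_i)+8\bar\kappa+\frac{C\tau_i\ell}n\Big).$$

There are $O(\log n)$ terms, and $\sum_{i\ge j}\tau_i\le2\sqrt{n/\ell}$. This proves (8).

*Step 4: Choosing $\Sigma$.* For signed interval indicators, $|\Sigma|\le2(n+1)^2$, which proves the first claim.

For the second, split $[0,1]$ into $K=\lceil n^{1/3}\rceil$ equal buckets. Let $\Sigma$ consist of the sign functions that are constant on buckets, so that $\ell\le K+\log(n/\delta)$. Round each prediction to the midpoint of its bucket. The $\mathsf{ECE}$ of the rounded predictor is at most the right side of (8) plus $1/K$. ∎

### B.5 Proof of Corollary 6.1

Statement 3 implies statement 1, since $\mathsf{CE}\le\mathsf{ECE}$.

*1 implies 2.* Given $(X,Z)$, let $Y$ equal $Z$ with probability $\frac12$ and a fair coin otherwise. Its regression function is the $\eta$ of (1) with $\tau=2$. Run the learner on these outcomes. Lemma 4.1 gives $\mathbb E(a^+-g)^2\le4\,\mathbb EV(f)$, which tends to zero.

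*2 implies 3.* Fix $e$ and the corresponding $M$. Run the membership algorithm, with one random seed, on all $2^M$ labelings of $M$ unlabeled points. The list includes its output on labels drawn from $g$. So with probability at least $\frac12$, it contains a proxy of squared error at most $2e$. By (4),

$$\kappa_n(M,0)\le\sqrt{2e}+2M/\sqrt n.$$

Apply Theorem 5.1 with $\delta=1/n$, taking the $LM=O(M\log n)$ unlabeled points from additional outcome samples. Let $n\to\infty$ and then $e\to0$.

*Mixtures.* From samples labeled by component, each $w_jp_j$ can be estimated in $L_1$ by a nonnegative function $\hat q_j$. Components of negligible weight are estimated by zero. Put $\hat p=\sum_j\hat q_j$ and $a=\hat q_j/\hat p$, with $0/0=0$. Then

$$p\,|a-g|\le|p-\hat p|+|\hat q_j-w_jp_j|,$$

so $a$ is close to $g$ in $L_1(p)$. The preceding argument applies with $k^M$ labelings in place of $2^M$. ∎

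### B.6 Proofs of Corollaries 6.2 and 6.3

Both models are hard. Write $F(\alpha,D)=\min\{\alpha,\sqrt{\alpha D/n}\}$. We bound $\kappa_n$ in terms of $F$ and then apply Theorems 4.2 and 5.1.

*Step 1: An upper bound from two lists.* Suppose the side data yield two lists of classifiers, each successful with probability at least $\frac12$:

- a list of size $2$ containing a classifier of error at most $\alpha$;
- a list of size $2^D$ containing a classifier of error at most $D/n$.

By (4), at every scale $\tau=\tau_i$,

$$\Phi_n(\tau)\le\min\big\{\alpha\min(1,1/\tau)+2n^{-1/2},\ (1+\tau)D/n\big\}.$$

Use the first term if $\alpha\le D/n$ or $\tau\ge\sqrt{\alpha n/D}$, and the second otherwise. This gives $\kappa_n\le2F(\alpha,D)+2n^{-1/2}$.

*Step 2: A lower bound from a packing.* For $d<40$ both claimed rates are $\tilde\Theta(n^{-1/2})$, so assume $d\ge40$. By the Gilbert–Varshamov bound, there is a set $\Omega\subseteq\{\pm1\}^{d-1}$ with $|\Omega|\ge e^{(d-1)/8}$ and pairwise Hamming distances at least $(d-1)/4$.

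Suppose the model contains populations $(p_\omega,g_\omega)$, for $\omega\in\Omega$, with two properties:

- some measure $\nu$ satisfies $\nu\le p_\omega$ for all $\omega$, and $\nu(g_\omega\ne g_{\omega'})\ge\alpha$ for all $\omega\ne\omega'$;
- the side data have mutual information at most $d/100$ with a uniformly random $\omega$.

A proxy has squared $L_2(\nu)$ distance below $\alpha/4$ from at most one $g_\omega$. By Fano's inequality for lists, a list with $b\le d/20$ comes this close to the true $g_\omega$ with probability at most

$$\frac{d/100+\log2}{(d-1)/8-d/20}<\frac12.$$

Hence $\Phi_n(\tau)\ge\min\{\alpha/(8\tau),\ \tau d/(20n)\}$ for $\tau\ge1$. Choose such a scale within a factor of two of $\max\{1,\sqrt{\alpha n/d}\}$. This gives $\kappa_n\ge cF(\alpha,d)$.

*Step 3: Two Gaussians.* Suppose there are $N$ unlabeled points, and put $\alpha_N=\min\{1,\Delta^{-2}\sqrt{d/N}\}$.

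For the upper bound, note that two halfspaces with unit normals $\theta',\theta''$ disagree with $p$-probability at most $C\|\theta'-\theta''\|$. Indeed, a planar Gaussian with identity covariance and mean of norm at most one has a bounded angular density.

The covariance of $p$ is $I+\Delta^2\theta\theta^\top$. For $N\ge d$, the sample second-moment matrix is within $C\sqrt{d/N}$ of it in operator norm with probability at least $\frac12$. By the Davis–Kahan theorem, its top eigenvector is then within $C\alpha_N$ of $\theta$ up to sign [Ver18, Chapter 4]. For $N<d$ this conclusion is trivial. The two signs form the first list. A $1/n$-net of the sphere forms the second, with $D=O(d\log n)$.

For the lower bound, let $\gamma=\alpha_N/30$ and

$$\theta_\omega=\big(\sqrt{1-\gamma^2},\ \gamma\omega/\sqrt{d-1}\big).$$

The pairwise distances lie in $[\gamma,2\gamma]$. With $\varphi$ the standard Gaussian density,

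$$p_\theta(x)=e^{-\Delta^2/2}\cosh(\Delta\,\theta\cdot x)\,\varphi(x)\ge e^{-1/2}\varphi(x).$$

So $\nu=e^{-1/2}\varphi$ has the first property with $\alpha=e^{-1/2}\gamma/\pi$. Since $\int p_\theta p_{\theta'}/\varphi=\cosh(\Delta^2\theta\cdot\theta')$, any two members of the packing satisfy

$$\mathrm{KL}(p_\theta\|p_{\theta'})\le\chi^2(p_\theta\|p_{\theta'})\le2e^{1/2}\big(\cosh\Delta^2-\cosh(\Delta^2\theta\cdot\theta')\big)\le2\Delta^4\|\theta-\theta'\|^2.$$

The mutual information is therefore at most $8N\Delta^4\gamma^2\le d/100$.

The two theorems use $N=\tilde\Theta(n)$, so $R_n(0)=\tilde\Theta(F(\alpha_n,d)+n^{-1/2})$. For $n\ge d$ we have $\alpha_n\ge d/n$. Hence $F(\alpha_n,d)=\sqrt{\alpha_nd/n}$, which is Corollary 6.2.

*Step 4: VC classes.* Suppose there are $N$ unlabeled points and $M$ membership labels. We use the following bound [BEHW89]. With probability at least $\frac12$, every member of the class that agrees with $g$ on $J$ random points has error at most $Cd\log(J+1)/J$.

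A hypothesis consistent with the membership labels forms the first list, with $\alpha=\tilde O(\min\{1,d/M\})$. One hypothesis for each realizable labeling of the unlabeled points forms the second. By Sauer's lemma, we may take $D=\tilde O(d)$ when $N=\tilde\Theta(n)$.

For the lower bound, take $d$ shattered points. Spread mass $\beta=\min\{1,d/(100M)\}$ evenly over $d-1$ of them, and put the rest on the last. Let $g_\omega$ follow $\omega$ on the first $d-1$ points and vanish on the last. Then $\nu=p$ has the first property with $\alpha=\beta/4$. The features carry no information about $\omega$, and the membership labels carry at most $M\beta\log2\le d/100$.

The two theorems use $M=\tilde\Theta(m)$. So the rate is $\tilde\Theta\big(F(\min\{1,d/m\},d)+n^{-1/2}\big)$, which is Corollary 6.3. ∎

### B.7 Proof of Theorem A.1

*Part (a).* We first show that the realized predictions of Algorithm 2 obey the same bound as its output.

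For $|\xi|\le\frac12$ we have $\xi\le\log(1+\xi)+\xi^2$. Also $\mathbb Ee^{w^2}\le e^{2\mathbb Ew^2}$. So with probability at least $1-\delta/6$, every test has $\sum_{t\le n}w(X_t)^2\le2n\,\mathbb Ew^2+\Lambda_A$. Together with (9), this gives

$$\frac1n\sum_{t\le t'}\xi_t\le2\,\mathbb Ew^2+\frac{2\Lambda_A}n\qquad\text{for all }t'\le n,$$

which is (10) for running sums.

The remainder $\rho$ of Appendix B.4 satisfies $|\rho|\le2$. Indeed, the terms $q_i$ with $\tau_i\ge1$ are unclipped and telescope to a proxy, and the others have total magnitude at most $1$. The same exponential moment bound gives

$$\sum_{t\le n}|\rho(X_t)|\le2n\,\mathbb E|\rho|+2\log(6/\delta)$$

with probability at least $1-\delta/6$. Step 3 of Appendix B.4 now bounds every running sum by $C$ times $n\kappa_n(s)\log n+\sqrt{n\ell}$.

Predict arbitrarily in the first four rounds. For $n=4,8,\dots$, run Algorithm 2 on rounds $n+1,\dots,2n$. Use the first $n$ features as unlabeled data, and use failure probability $\delta/T$. Summing over the epochs proves (a).

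*Part (b).* If membership is learnable, Appendix B.5 shows that $\kappa_n(M,0)\le\sqrt{2e}+2M/\sqrt n$ with one list used at all scales. Build this list, repeated $L$ times, from the first $LM=O(M\log T)$ features. On the remaining $n$ rounds, run Algorithm 2 with it at every scale and $\delta=1/T$. The running-sum form of (10), at the scale $\tau_0$, bounds the error on every list member and on $1$ by $O((M+\log T)\sqrt T)$. Passing to $g$ adds at most $T\sqrt{2e}$ in expectation. Letting $e\to0$ slowly with $T$ gives error $o(T)$.

Conversely, fix $K$ and a forecaster with error $o(T)$ on each bucket. Let $f$ be the uniform mixture of its $T$ prediction rules. For each bucket and each $h\in\{1,g\}$, the realized sum differs from $T$ times the population bias of $f$ by a martingale with variance at most $T$. So the expected absolute population bias is $o(1)$.

Rounding $f$ to bucket midpoints gives $R_T(0)\le K\cdot o(1)+1/K$. Since $K$ is arbitrary, $R_T(0)\to0$, and Corollary 6.1 shows that membership is learnable. ∎
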